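# Optimal nonlinear income taxes with income effects: how often can two schedules cross?

Claude

*Autonomous unpublished manuscript*

**Abstract** This article derives global comparative statics for the Mirrlees income tax without quasilinear preferences. Utility is $u(x)-v(\ell)$, where $u$ is strictly concave and unbounded below, $v$ is strictly convex, $\ell^2v''(\ell)$ is nondecreasing, and standard regularity conditions hold. Social weights are exogenous and nonincreasing in skill. Bunching is unrestricted. For a given finite population, two optimal tax schedules cross at most as often as the two profiles of social weights, measured in public funds. If these profiles agree and the skill distributions differ, the schedules cross at most as often as the likelihood ratio changes direction. Consequently, a tagged group that is more skilled in the likelihood ratio order pays weakly more tax at every income. With a utilitarian objective and logarithmic $u$, a rise in lognormal or Pareto-lognormal wage inequality produces at most one crossing, in the progressive direction, when incomes are measured relative to mean consumption. The bound extends to nonlinear pricing with wealth effects.

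**Keywords** Optimal income tax · Income effects · Comparative statics · Bunching · Tagging · Wage inequality

**JEL Classification** D82 · H21 · H24

## 1. Introduction

This article asks how the optimal income tax of Mirrlees (1971) responds to the government's values and to the distribution of skills. Who gains when more weight is put on the poor? Should a group known to be more productive pay more at every income? Does greater wage inequality call for a more progressive tax? When labour supply has income effects, such questions have mainly been studied by simulation. See Mirrlees (1971), Kanbur and Tuomala (1994) and Mankiw et al. (2009) on inequality, and Mankiw and Weinzierl (2010) on the tagging of groups proposed by Akerlof (1978).

The closest analytical results assume quasilinear preferences. With utility linear in leisure, Weymark (1987) varies the social weights and Brett and Weymark (2008) vary a skill level. Simula (2010), the starting point of this article, does both with utility linear in consumption and carries the results over to nonlinear pricing. Brett and Weymark (2011) vary the size of a skill class in each of the two models. Cremer et al. (2010) rank the utilities of two tagged groups under quasilinear isoelastic preferences, a maximin objective, and lognormal skills with ordered hazard rates.

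Quasilinearity splits the optimality conditions into one equation per bundle. In Simula's formulation, a "Spence-Mirrlees wedge" equals the inverse of an exogenous cumulative weight. With income effects, that weight depends on everybody's consumption and the splitting fails. The predictions can fail too: Proposition 1 below reverses one of Simula's results on marginal tax rates.

I show that tax *levels* nevertheless obey a general rule. Read the gains and losses caused by a change in the economy from the lowest skill to the highest. Every alternation of signs in this list must already appear in the change that caused it (Theorem 1). For social weights, the cause is the change in the weights measured in public funds. For the skill distribution, it is the sequence of decrements of the likelihood ratio. The rule holds for changes of any size, for any number of types, and however the two optima are bunched. It covers constant relative risk aversion of at least one with isoelastic labour disutility, as well as Mirrlees's Cobb-Douglas preferences. To my knowledge, no such result was available outside the quasilinear models.

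Theorem 2 passes to a continuum of skills under a utilitarian objective. With logarithmic utility of consumption, it compares two separate economies in the lognormal family or in the Pareto-lognormal family used by Heathcote and Tsujiyama (2021). If the more unequal economy has the higher average tax rate at some relative income, it has a weakly higher one at all greater relative incomes. I do not prove that these two schedules must actually cross.

Several tools are borrowed. The relaxation to downward incentive constraints follows Matthews and Moore (1987) and Hellwig (2007). Counting sign changes through a tridiagonal matrix is classical (Gantmacher and Krein 2002; Karlin 1968). The passage from small to large changes adapts the argument of Gale and Nikaido (1965); Song et al. (2000) give related nonsmooth results. A likelihood ratio acts here much as a ratio of discount factors does in Quah and Strulovici (2013). The new ingredients are that the tridiagonal structure survives income effects and bunching, and that bunching displaces the effects of a population change without altering their order (Lemmas 2 and 3).

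Section 2 describes the economy and Section 3 its optimum. Section 4 contains the comparative statics, Section 5 treats nonlinear pricing, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. The model

There are $I\ge2$ types, with skills $0<\theta_1<\dots<\theta_I$ and masses $n_i>0$. Type $i$ consumes $x_i>0$, earns $z_i\ge0$ and obtains
$$U_i=u(x_i)-v_i(z_i),\qquad v_i(z):=v(z/\theta_i).$$
Two assumptions are maintained throughout.

**A1.** The function $u$ is $C^2$ on $(0,\infty)$, with $u'>0>u''$, $u(0+)=-\infty$ and $u'(\infty)=0$.

**A2.** For some $\bar\ell\le\infty$, the function $v$ is $C^1$ on $[0,\bar\ell)$ and $C^2$ on $(0,\bar\ell)$. It satisfies $v(0)=0$, $v'(0)\ge0$ and $v''>0$, and $\ell^2v''(\ell)$ is nondecreasing. Both $v$ and $v'$ tend to infinity at $\bar\ell$, and $v=\infty$ from $\bar\ell$ on. If $v'(0)>0$, then $v$ is also $C^2$ at zero, with $v''(0)>0$.

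The condition on $\ell^2v''$ is weaker than Simula's $v'''>0$. A2 holds for $v=\ell^k/k$ with $k>1$ and for $v=-\log(1-\ell)$.

A vector of weights $\lambda$ is *admissible* if $\lambda_1\ge\dots\ge\lambda_I\ge0$ and $\lambda_1>0$. Revenue requirements $E$ are always assumed feasible.

**Problem 1** (*Income tax*) For admissible $\lambda$, maximize $\sum_in_i\lambda_iU_i$ subject to $\sum_in_i(z_i-x_i)\ge E$ and
$$U_i\ge u(x_j)-v_i(z_j)\qquad\text{for all }i,j.$$

Many tax functions implement a given allocation. *The tax schedule* $T$ will mean the lowest one, defined by
$$u(z-T(z))=\psi(z):=\inf_i\{U_i+v_i(z)\}.\tag{1}$$
It satisfies $T(z_i)=z_i-x_i$. Two schedules are compared at the incomes where (1) defines both.

For real functions $a,b$ on ordered sets, write $a\preceq b$ if every alternating string of strict signs that can be read in $a$ from left to right can also be read in $b$. Entries may be skipped, and a string may have length one. Thus $a\preceq b$ implies that $a$ changes sign no more often than $b$. If $b\le0$, it implies $a\le0$.

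## 3. The optimal allocation

### 3.1. The reduced form

Let $\varphi=u^{-1}$, $v_{I+1}\equiv0$ and $R_i=v_i-v_{i+1}$. Use $(U,z)$ as variables, so that $x_i=\varphi(U_i+v_i(z_i))$. Let $\mathcal C$ be the set of $(U,z)$ for which these consumptions are defined and
$$U_{i+1}\ge U_i+R_i(z_i)\quad(i<I),\qquad 0\le z_1\le\dots\le z_I.\tag{2}$$
By single crossing, $\mathcal C$ contains every incentive-compatible allocation. Conversely, a point of $\mathcal C$ is incentive compatible if all the utility constraints in (2) bind.

**Problem 2** (*Reduced form*) For admissible $g$, maximize over $\mathcal C$
$$\mathcal L=\sum_in_i\,(g_iU_i+z_i-x_i).$$

Write $m_i=1/u'(x_i)$ and $z_0=0$.

**Lemma 1** *(i) Problem 2 has a unique solution, which is continuous in $(n,g)$. All the utility constraints in (2) bind there.*

*(ii) There are multipliers $\mu_i,\nu_i\ge0$, with $\mu_0=\mu_I=\nu_I=0$ and $\nu_i(z_{i+1}-z_i)=0$ for $0\le i<I$, such that*
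$$\mu_i-\mu_{i-1}=n_i(g_i-m_i),\tag{3}$$
$$\nu_i-\nu_{i-1}=n_i\bigl(1-m_iv_i'(z_i)\bigr)-\mu_iR_i'(z_i).\tag{4}$$
*The numbers $\mu_1,\dots,\mu_{I-1}$ are either all positive or all zero.*

*(iii) Problem 1 has a unique solution. It solves Problem 2 with $g=\lambda/\eta$, where $\eta>0$ is the shadow price of public funds. If several observable groups share one budget, the same holds for each group, with a common $\eta$.*

Thus $g$ is the profile of social weights measured in public funds. The marginal tax rate of type $i$ is $\tau_i=1-m_iv_i'(z_i)$. For a working type $i<I$ who is not bunched, (4) says that Simula's wedge $m_iR_i'/\tau_i$ equals $n_im_i/\mu_i$. By (3), this ratio is now endogenous.

### 3.2. Bunching

Call an interval of types $\{l,\dots,r\}$ a *free block* if its members share a bundle $(x,z)$ and $\nu_{l-1}=\nu_r=0$. The set of all types earning a given positive income is a free block. Within a free block, write $p_j=v_j'(z)$ for $l\le j\le r+1$.

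**Lemma 2** *In a free block, $p_l>\dots>p_{r+1}\ge0$. There are numbers*
$$p_l\ge q_l\ge q_{l+1}\ge\dots\ge q_r=p_{r+1}$$
*such that $\nu_j=\mu_j(p_{j+1}-q_j)$ for $l\le j\le r$.*

Without bunching, the bundle of type $j$ is distorted to deter type $j+1$. Inside a bunch, the incentive and monotonicity constraints together act like a single, more distant mimicker, whose marginal disutility of earnings is $q_j$. Lemma 2 says that these effective mimickers are ordered like the types they imitate.

## 4. Comparative static properties

### 4.1. The crossing theorem

Let $(U,T)$ and $(\tilde U,\tilde T)$ solve Problem 2 for $(n,g)$ and $(\tilde n,\tilde g)$, with the same preferences and skill levels. Let $w_i=\tilde n_i/n_i$ be the likelihood ratio.

**Theorem 1** *Assume A1 and A2, and let $g,\tilde g$ be admissible.*

*(i) If $\tilde n=n$, then*
$$T-\tilde T\ \preceq\ \tilde U-U\ \preceq\ \tilde g-g.$$

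*(ii) If $\tilde g_i=g_i$ for all $i\ge2$, then*
$$T-\tilde T\ \preceq\ \tilde U-U\ \preceq\ (\tilde g_1-g_1,\ w_1-w_2,\ \dots,\ w_{I-1}-w_I).$$

The geometry is as follows. A bundle with positive earnings is pinned down by two indifference curves: that of the lowest type who takes it, and that of the first type above the bunch. Raising either curve makes it cheaper to raise the other. Utilities are therefore complements along a chain, and a run of gainers can arise only if something pushes it up. The proof establishes this for infinitesimal changes and then extends it to large ones.

### 4.2. Changing social weights

**Corollary 1** *Consider Problem 1 for a fixed population, with positive admissible weights before and after the change.*

*(i) Suppose $E$ is fixed and $\tilde\lambda_i/\lambda_i$ is nonincreasing. Unless the optimum is unchanged, there are both gainers and losers, and every gainer is less skilled than every loser. The schedules then cross exactly once, with $\tilde T\le T$ below the crossing and $\tilde T\ge T$ above it.*

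*(ii) Suppose $E$ is fixed and only $\lambda_k$ is raised. Unless the optimum is unchanged, type $k$ gains. No loser lies between two gainers.*

*(iii) If only $E$ is raised, then $\tilde U\le U$ and $\tilde T\ge T$.*

*Proof* In (i) and (ii), if the optimum changes, uniqueness gives
$$\sum_in_i\lambda_i(\tilde U_i-U_i)<0<\sum_in_i\tilde\lambda_i(\tilde U_i-U_i).$$
So there are gainers and losers, and $k$ gains in (ii). Moreover, $\tilde T<T$ at a gainer's new income, and $\tilde T>T$ at a loser's old income.

In (i), $\tilde g-g\preceq(1,-1)$ whatever the two shadow prices, so Theorem 1 applies. In (ii), the entries $\tilde g_j-g_j$ with $j\ne k$ share a sign, and if they are nonnegative then so is the $k$th. Hence $\tilde g-g\preceq(-1,1,-1)$. In (iii), $\tilde g-g$ has only one sign and welfare cannot rise. □

The conclusion of (i) is the single-crossing criterion for greater progressivity of Hemming and Keen (1983).

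### 4.3. Changing the skill distribution

Call a function *U-shaped* if it is nonincreasing up to some point and nondecreasing thereafter. Either part may be empty.

**Corollary 2** (*Tagging*) *Let two observable groups, with masses $n$ and $\tilde n$, have the same admissible weights and share one budget.*

*(i) If $w$ is nondecreasing, then $\tilde U\le U$ at every skill and $\tilde T\ge T$ at every income.*

*(ii) If $w$ is U-shaped, there is $z^*\in[0,\infty]$ such that $\tilde T\le T$ below $z^*$ and $\tilde T\ge T$ above it.*

*Proof* Lemma 1(iii) gives $\tilde g=g$. Apply Theorem 1(ii). □

### 4.4. Changing wage inequality

Now let skills have a positive probability density $f$ on $(0,\infty)$, and let the government be utilitarian. It maximizes $\int Uf$ over incentive-compatible allocations with $U,x,z$ integrable, subject to $\int(z-x)f\ge E$. The infimum in (1) is taken over all skills.

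With $v^*(s)=\max_\ell\{s\ell-v(\ell)\}$, assume
$$\int v^*(A\theta)f(\theta)\,d\theta<\infty\qquad\text{for all }A>0.\tag{5}$$
For $v=\ell^k/k$, this asks for a finite moment of order $k/(k-1)$. For $v=-\log(1-\ell)$, a finite mean suffices.

**Theorem 2** *Assume A1, A2 and a utilitarian objective. Let $f$ and $\tilde f$ be positive densities satisfying (5). Optima exist and have the following properties.*

*(i) If $f$ and $\tilde f$ describe two groups sharing one budget, Corollary 2 holds with $w=\tilde f/f$.*

*(ii) Let $u=\log$, and let $f$ and $\tilde f$ describe separate economies with any feasible revenue requirements. Let $c$ and $\tilde c$ be mean consumption at their optima. If $\tilde f(\tilde c\theta)/f(c\theta)$ is U-shaped in $\theta$, there is $y^*\in[0,\infty]$ such that*
$$\frac{\tilde T(\tilde cy)}{\tilde c}\le\frac{T(cy)}{c}\quad\text{for }y<y^*,\qquad
\frac{\tilde T(\tilde cy)}{\tilde c}\ge\frac{T(cy)}{c}\quad\text{for }y>y^*.$$

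*(iii) The U-shape required in (ii) holds for all $c,\tilde c$ and all location parameters in each of these cases:*

- *Log skill is normal in both economies, with standard deviations $\tilde\sigma>\sigma$.*
- *Log skill is a normal variable plus an independent exponential variable in both economies. The standard deviations of the normal parts satisfy $\tilde\sigma\ge\sigma$, the Pareto exponents satisfy $\tilde\alpha\le\alpha$, and at least one inequality is strict.*

In case (iii), the hypotheses concern primitives only. When taxation is purely redistributive, $y$ is income relative to mean income. The result covers the utilitarian version of Mirrlees's own specification, $\log x+\log(1-\ell)$ with lognormal skills.

The theorem excludes multiple crossings and any crossing in the regressive direction. It leaves open the possibility that one normalized schedule lies weakly above the other throughout.

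### 4.5. Sharpness

In the quasilinear models, comparative statics are governed by cumulative weights and hazard rates. The next result shows why Theorem 1 uses likelihood ratios instead, and that the quasilinear predictions for marginal rates do not carry over.

**Proposition 1** *Fix $n$ and an admissible $g$, and let $v=\ell^2/2$.*

*(i) Fix a direction of change $dn_i=\delta_in_i$ with $\delta_i\ne\delta_{i+1}$ for all $i<I$. There are skills and a utility $u$ satisfying A1 for which, in Problem 2, $dU_{i+1}$ has the sign of $\delta_i-\delta_{i+1}$ for every $i<I$.*

*(ii) Let $\lambda=g$ be positive and strictly decreasing, and let $4\le k\le I$. There are skills, a utility $u$ satisfying A1 and a revenue requirement for which, in Problem 1, a small rise in $\lambda_k$ raises $\tau_2,\dots,\tau_{k-2}$.*

By (i), every turn of the likelihood ratio can produce a crossing. Part (ii) contrasts with Proposition 9 of Simula (2010), where all marginal rates below $k$ fall.

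## 5. Extension to nonlinear pricing

A principal buys output $z$, worth one per unit, from an agent with the preferences of Section 2. The agent has type $i$ with probability $n_i$ and reservation utility $\bar U<\sup u$.

**Problem 3** (*Nonlinear pricing*) Maximize $\sum_in_i(z_i-x_i)$ subject to incentive compatibility and $U_i\ge\bar U$ for all $i$.

**Proposition 2** *Under A1 and A2, the solutions for two type distributions and the same reservation utility satisfy*
$$\tilde U-U\ \preceq\ (w_1-w_2,\dots,w_{I-1}-w_I).$$
*In particular, a likelihood ratio shift towards productive types weakly lowers every type's rent.*

*Proof* Only the participation constraint of type 1 matters. As in Lemma 1(iii), it binds with a positive multiplier, and the solution solves Problem 2 with $g=(g_1,0,\dots,0)$.

In Problem 2, $U_1$ is strictly increasing in $g_1$. Indeed, it is nondecreasing by revealed preference. If it were unchanged, uniqueness would leave the whole allocation unchanged, contradicting the identity $\sum n_im_i=\sum n_ig_i$ implied by (3).

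Take any alternating string in $\tilde U-U$. It does not involve type 1. Perturb $\tilde g_1$ slightly so that $\tilde U_1-U_1$ has the sign opposite to the first sign of the string. By continuity, the string persists and is now one term longer. By Theorem 1(ii), the longer string appears in $(\tilde g_1-g_1,w_1-w_2,\dots)$. Delete its first term. □

## 6. Conclusion

For the separable preferences and exogenous weights studied here, income effects can overturn the quasilinear predictions about marginal rates, but they leave a sharp restriction on tax levels. Optimal schedules can cross only as often, and in the same order, as the change in weights or in likelihood ratios permits.

Two questions remain. One is whether the threshold in Theorem 2 is always interior for lognormal skills and purely redistributive taxes. The other is how far the results extend to strictly concave social welfare functions, whose curvature adds a term of the opposite sign to the cross derivative (9) below when types are bunched.

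## Appendix

### Proof of Lemma 1

For $z>0$, $z^2v_i''(z)$ equals $\ell^2v''(\ell)$ at $\ell=z/\theta_i$. So A2 makes each $R_i$ convex, and $\mathcal C$ is convex. The function $\varphi(U_i+v_i(z_i))$ is strictly convex in $(U_i,z_i)$, so $\mathcal L$ is strictly concave.

On $\mathcal C$, utilities are nondecreasing in $i$. With $\bar g=\sum n_ig_i/\sum n_i>0$, Chebyshev's sum inequality gives
$$\mathcal L\le\sum_in_i[\bar gu(x_i)-x_i]+\sum_in_i[z_i-\bar gv_i(z_i)].$$
Each bracket is bounded above and tends to $-\infty$ at the open ends of its domain. Upper level sets of $\mathcal L$ are therefore compact, locally uniformly in $(n,g)$. Existence, uniqueness and continuity follow. The inequalities (2) can all hold strictly, so the Kuhn-Tucker theorem gives (3) and (4).

By (2),
$$u(x_{i+1})-u(x_i)\ge v_{i+1}(z_{i+1})-v_{i+1}(z_i)\ge0.$$
Hence $g_i-m_i$ is nonincreasing. By (3), its $n$-weighted sum is zero. If it is not identically zero, all the partial sums $\mu_1,\dots,\mu_{I-1}$ are positive, so the utility constraints bind. If it is identically zero, then $\mu=0$, and $m=g$ is both nondecreasing and nonincreasing. Consumption is then constant, and the last display shows again that the constraints bind.

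For (iii), replace incentive compatibility in Problem 1 by $(U,z)\in\mathcal C$. On the feasible set, welfare is at most $\mathcal L-E$ evaluated at $g=\lambda$, so a maximum exists. Lowering all utilities by a constant gives a strict budget surplus, so the budget constraint has a multiplier $\eta\ge0$. It is positive, because raising all utilities by a small constant stays in $\mathcal C$. Every solution therefore solves Problem 2 with $g=\lambda/\eta$. It is unique and incentive compatible by (i). The same argument applies to several groups. □

### Proof of Lemma 2

If $v'(0)=0$, then $z_1>0$: otherwise, summing (4) over the types with zero income would give $-\nu_0>0$. So in all cases $p_l>\dots>p_{r+1}\ge0$.

Let $m$ be the common value of $m_j$ in the block. For real $p$, define
$$e_j(p)=1-mp-g_j(p_j-p),\qquad N_j(p)=\nu_j+\mu_j(p-p_{j+1}).$$
Equations (3) and (4) give
$$N_j(p)-N_{j-1}(p)=n_je_j(p),\qquad l\le j\le r.\tag{6}$$

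If $l=r$, take $q_r=p_{r+1}$. Suppose $l<r$. Equation (4) at $l$ gives $1-mp_l\ge0$, hence $1-mp_r>0$. Equation (4) at $r$ then gives $\mu_r>0$. Thus $r<I$ and $\mu_l,\dots,\mu_r$ are all positive. Put $q_j=p_{j+1}-\nu_j/\mu_j$. Then $N_j(p)=\mu_j(p-q_j)$, $q_j\le p_{j+1}$ and $q_r=p_{r+1}$.

For $l\le j<r$, summing (6) gives
$$\sum_{i=l}^jn_ie_i(q_j)=\mu_{l-1}(p_l-q_j)\ge0.$$
For $l\le i\le j+1$, both $g_i$ and $p_i-q_j$ are nonnegative and nonincreasing in $i$. So $e_i(q_j)$ is nondecreasing on this range, and therefore $e_{j+1}(q_j)\ge0$. By (6), $N_{j+1}(q_j)\ge0$, which means $q_{j+1}\le q_j$. □

### Proof of Theorem 1

The relation $\preceq$ is transitive. For finite sequences it is preserved by concatenation. Replacing two adjacent entries by their sum gives a sequence $\preceq$ the original one.

In case (i), take the parameter to be $\pi=g$. In case (ii), normalize $n_1=1$, which does not affect the solution, and take
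$$\pi=\bigl(g_1,\log(n_1/n_2),\dots,\log(n_{I-1}/n_I)\bigr).$$
In both cases, the claim about utilities is $\tilde U-U\preceq\tilde\pi-\pi$. We first prove an infinitesimal version that does not require differentiability.

**Lemma 3** *Let admissible parameters $\pi^N\ne\pi$ converge to an admissible $\pi$. Along a subsequence,*
$$\frac{\pi^N-\pi}{\|\pi^N-\pi\|}\to d\pi,\qquad\frac{U(\pi^N)-U(\pi)}{\|\pi^N-\pi\|}\to\xi,\qquad\text{and }\ \xi\preceq d\pi.$$

*Proof* **Step 1: linearization.** Pass to a subsequence along which the partition of types by income is constant, and $z_1^N$ is either always positive or always zero. In the latter case, call the first block *pinned*. All other blocks are free at $\pi^N$. They are also free at $\pi$, since (3) and (4) make the multipliers continuous.

Divide all differences by $\|\pi^N-\pi\|+\|(U,z)^N-(U,z)\|$ and extract limits, denoted by $d$. The vector $(d\pi,dU,dz)$ is nonzero, and $d\mu$ exists by (3). Set $U_{I+1}=u(x_I)$, $\delta_{I+1}=0$, and
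$$\xi_j=dU_j,\qquad\delta_j=dn_j/n_j,\qquad\kappa_j=d\mu_j-\delta_{j+1}\mu_j.$$
Note that $\kappa_0=\kappa_I=0$.

Consider a free block $\{l,\dots,r\}$ of the partition, and write $a=d[u(x)]$ and $\zeta=dz$. Since the utility constraints bind, $\xi_j=a-p_j\zeta$ for $l\le j\le r+1$. With $D=p_l-p_{r+1}>0$,
$$\zeta=\frac{\xi_{r+1}-\xi_l}{D},\qquad a=\frac{p_l\xi_{r+1}-p_{r+1}\xi_l}{D}.\tag{7}$$
At $\pi$ and at every $\pi^N$, summing (6) gives, for all $p$,
$$\sum_{j=l}^rn_je_j(p)=\mu_r(p-p_{r+1})-\mu_{l-1}(p-p_l).$$
Linearize this identity at fixed $p$. By (6), Lemma 2 and summation by parts, the terms in $dn$ are
$$\sum_{j=l}^r\delta_jn_je_j(p)=\delta_{r+1}N_r(p)-\delta_lN_{l-1}(p)+\sum_{j=l}^r\mu_j(\delta_j-\delta_{j+1})(p-q_j).$$
The result, with all sums over the block, is
$$\begin{aligned}
&Aap+B\zeta+\kappa_r(p-p_{r+1})-\kappa_{l-1}(p-p_l)\\
&\qquad=\sum_jn_j\,dg_j\,(p-p_j)+\sum_j\mu_j(\delta_j-\delta_{j+1})(p-q_j).
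\end{aligned}\tag{8}$$
Here $A=\varphi''(u(x))\sum_jn_j>0$ and, using (3),
$$B=\sum_jn_jg_jv_j''+\mu_{l-1}v_l''-\mu_rv_{r+1}''=\sum_j\bigl(n_jmv_j''+\mu_jR_j''\bigr)>0.$$

Write the right side of (8) as $\sum_js_j(p-P_j)$, and call $s_j$ a *source* located at $P_j$.

- In case (i), the sources are $n_j\,dg_j$, located at $p_j$.
- In case (ii), they are $\mu_j(\delta_j-\delta_{j+1})$, located at $q_j$. In the first block they are preceded by $n_1\,dg_1$, located at $p_1$.

By Lemma 2, the numbers $\omega_j=(P_j-p_{r+1})/D$ lie in $[0,1]$ and are nonincreasing within the block. Define the sources of a pinned block by the same formulas. Apart from a final zero, the full list $s$ of sources is $d\pi$ with its entries multiplied by nonnegative numbers. Hence $s\preceq d\pi$.

**Step 2: a tridiagonal system.** By (7), $Q=\frac12(Aa^2+B\zeta^2)$ is a positive definite form in $(\xi_l,\xi_{r+1})$, with
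$$\frac{\partial^2Q}{\partial\xi_l\,\partial\xi_{r+1}}=-\frac{Ap_lp_{r+1}+B}{D^2}<0.\tag{9}$$
Evaluating (8) at $p=p_{r+1}$ and at $p=p_l$ gives
$$\frac{\partial Q}{\partial\xi_l}-\kappa_{l-1}=\sum_js_j\omega_j=:b^-,\qquad
\frac{\partial Q}{\partial\xi_{r+1}}+\kappa_r=\sum_js_j(1-\omega_j)=:b^+.\tag{10}$$
In a pinned block, $\zeta=0$ and $\xi_1=\dots=\xi_{r+1}=a$. Summing (3) over the block and linearizing gives the second equation of (10), with $Q=\frac12A\xi_{r+1}^2$ and $b^+=\sum_js_j$.

Call *nodes* the first indices of the free blocks of the partition, together with $I+1$. Let $\hat\xi$ be the restriction of $\xi$ to the nodes. Adding the equations attached to each node cancels the $\kappa$'s and leaves
$$H\hat\xi=b.\tag{11}$$
The matrix $H$ is the Hessian of the sum of the forms $Q$. It is positive definite and tridiagonal, with negative entries next to the diagonal. At each node, $b$ is the sum of the adjoining terms $b^+$ and $b^-$.

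If $d\pi=0$, then (11) and (7) give $\xi=0$ and $dz=0$, a contradiction. So $d\pi\ne0$, and we may rescale to the normalization in the lemma.

**Step 3: signs.** Between consecutive nodes, $\xi_j$ is monotone in $j$. On a pinned block it equals its value at the first node. Hence $\xi\preceq\hat\xi$.

Let $S$ be a maximal run of consecutive nodes on which $\hat\xi>0$. By (11),
$$\sum_{i\in S}\hat\xi_ib_i=\sum_{i,j\in S}H_{ij}\hat\xi_i\hat\xi_j+\sum_{i\in S,\ j\notin S}H_{ij}\hat\xi_i\hat\xi_j>0,$$
because the first sum is positive and the second has nonnegative terms. So $b$ is positive somewhere on $S$. Negative runs are symmetric. Hence $\hat\xi\preceq b$.

Finally, $(b^-,b^+)\preceq(s_j)$ within each free block. A strict sign of $b^-$ or $b^+$ clearly requires a source of that sign. Suppose $b^->0>b^+$ but no positive source precedes a negative one. Since $\omega_j$ is nonincreasing, there is $\omega\in[0,1]$ with $s_j(\omega-\omega_j)\ge0$ for all $j$. Summing gives $\omega b^+-(1-\omega)b^-\ge0$, which is false. The case $b^-<0<b^+$ is symmetric.

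Concatenating the blocks and adding adjacent entries gives $b\preceq s$. Therefore $\xi\preceq\hat\xi\preceq b\preceq s\preceq d\pi$. □

**From small to large changes.** Let $\Delta=\tilde\pi-\pi$, which we may assume is nonzero. Split its indices into consecutive intervals $C_1,\dots,C_K$ with alternating signs $\varepsilon_h\in\{1,-1\}$, so that $\varepsilon_h\Delta$ is nonnegative and not identically zero on $C_h$. For $t\in[0,1]^K$, let $\pi(t)=\pi+t_h\Delta$ on $C_h$.

These parameters are admissible. This is immediate in case (ii), and in case (i) within each interval. For $j\in C_h$ and $j+1\in C_{h+1}$ in case (i),
$$\begin{aligned}
g_j(t)&\ge g_j\ge g_{j+1}\ge g_{j+1}(t)&&\text{if }\varepsilon_h=1,\\
g_j(t)&\ge\tilde g_j\ge\tilde g_{j+1}\ge g_{j+1}(t)&&\text{if }\varepsilon_h=-1.
\end{aligned}$$

Suppose $\tilde U-U\preceq\Delta$ fails. Every alternating string absent from $\Delta$ contains $(-\varepsilon_1,\dots,-\varepsilon_K)$. So there are types $i_1<\dots<i_K$ with $\varepsilon_h(\tilde U_{i_h}-U_{i_h})<0$. Define the continuous map
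$$F_h(t)=\varepsilon_h\bigl[U_{i_h}(\pi(t))-U_{i_h}(\pi)\bigr]+\rho t_h,$$
with $\rho>0$ so small that $F_h(1,\dots,1)<0$ for all $h$. Note that $F(0)=0$. We claim:

(P) For each $t$ and all $t'\ne t$ in the cube close enough to $t$, some $h$ satisfies $(t_h'-t_h)(F_h(t')-F_h(t))>0$.

Otherwise, apply Lemma 3 to a violating sequence. This gives a direction $d\ne0$ and a vector $\xi\preceq d\pi$, where $d\pi=d_h\Delta$ on $C_h$ and
$$d_h(\varepsilon_h\xi_{i_h}+\rho d_h)\le0\qquad\text{for all }h.$$
Whenever $d_h\ne0$, the sign of $\xi_{i_h}$ is strictly opposite to that of the nonzero entries of $d\pi$ on $C_h$. Thus $\xi$ displays the longest alternating string of $d\pi$ with all signs reversed. That string does not occur in $d\pi$, a contradiction. This proves (P).

The set $X=\{t\in[0,1]^K:\ t_hF_h(t)\le0\text{ for all }h\}$ is compact and contains $0$ and $(1,\dots,1)$. By (P), the point $0$ is isolated in $X$. Hence some $t^*$ minimizes $\sum_ht_h$ over $X\setminus\{0\}$. Let $J=\{h:t_h^*>0\}$, and let $\Sigma$ be the unit simplex on the coordinates in $J$. For small $\gamma$ with $0<\gamma<\min_{h\in J}t_h^*$, consider the closed sets
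$$\Sigma_h=\{y\in\Sigma:\ F_h(t^*-\gamma y)\le F_h(t^*)\},\qquad h\in J.$$
By (P), each $y\in\Sigma$ belongs to some $\Sigma_h$ with $y_h>0$. The lemma of Knaster et al. (1929) states that closed sets with this covering property have a common point $y$. Then $t^*-\gamma y$ lies in $X\setminus\{0\}$ and has a smaller coordinate sum than $t^*$. This contradiction proves $\tilde U-U\preceq\Delta$.

**From utilities to taxes.** If $T(z)>\tilde T(z)$, choose $i$ with $U_i+v_i(z)<\tilde\psi(z)$. Then $\tilde U_i>U_i$. If $T(z')<\tilde T(z')$, choose $j$ with $\tilde U_j+v_j(z')<\psi(z')$. Then $\tilde U_j<U_j$. By (1),
$$U_i+v_i(z)<\tilde U_j+v_j(z),\qquad\tilde U_j+v_j(z')<U_i+v_i(z').$$
Adding these inequalities and using single crossing shows that $i<j$ if $z<z'$, and $j<i$ if $z'<z$. So any alternating string in $T-\tilde T$ appears in $\tilde U-U$. This argument also applies to a continuum of types. □

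### Proof of Theorem 2

**Step 1: existence.** Along a maximizing sequence, $\int(U+z-x)f$ is bounded below. We have $u(x)-x\le\text{const}-x/2$, and
$$z\le\frac{v(z/\theta)+v^*(A\theta)}{A}\qquad\text{for all }A>0.\tag{12}$$
Taking $A=2$ shows that $\int xf$ and $\int v(z/\theta)f$ are bounded. Then $z$ is uniformly integrable by (5) and (12). So is the positive part of $U$, because $u'(\infty)=0$.

The monotone functions $U,z,x$ are bounded in $L^1(f)$ and hence locally bounded. Helly's theorem gives a pointwise limit along a subsequence. The limit is incentive compatible, and Fatou's lemma shows that it is feasible and optimal. The argument is the same for two groups.

**Step 2: the reduced form.** Let $\mathcal C_\infty$ consist of the integrable allocations with $z$ nondecreasing and
$$U(\theta')-U(\theta)\ge\int_\theta^{\theta'}\frac{z(s)}{s^2}\,v'\!\left(\frac{z(s)}s\right)ds\qquad(\theta<\theta').\tag{13}$$
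Incentive compatibility is equivalent to monotonicity of $z$ and equality in (13) (Mirrlees 1971; Milgrom and Segal 2002). The integrand is convex in $z$, as the limit of the convex functions $[v(z/s)-v(z/(s+\gamma))]/\gamma$ when $\gamma\downarrow0$. So $\mathcal C_\infty$ is convex.

Given $(U,z)\in\mathcal C_\infty$, let $U^\circ$ satisfy (13) with equality and have the same mean as $U$. The difference $U-U^\circ$ is nondecreasing, so it is nonpositive below some $\theta_0$ and nonnegative above. The function $u^\circ=U^\circ+v(z/\theta)$ is nondecreasing and is at most $u(x)$ above $\theta_0$. Hence $x^\circ=\varphi(u^\circ)$ is defined, and
$$x-x^\circ\ge\varphi'(u^\circ)(U-U^\circ)\ge\varphi'(u^\circ(\theta_0))(U-U^\circ).$$
Integrating shows that the incentive-compatible allocation $(U^\circ,z)$ yields the same welfare and at least as much revenue.

An optimum is therefore also optimal over $\mathcal C_\infty$. Lowering $U$ by a constant gives a strict surplus, so the budget constraint has a multiplier. It is positive, since without that constraint welfare could approach $\sup u$. Thus the optimum maximizes
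$$\mathcal L_\infty=\int(gU+z-x)f$$
over $\mathcal C_\infty$, for some constant $g>0$. Groups sharing a budget have the same $g$.

If $u=\log$, adding a constant to $U$ multiplies $x$ by a constant. The first-order condition for this variation is $g=\int xf=c$. After skills, earnings and consumption are divided by $c$, the optimum maximizes $\mathcal L_\infty$ with $g=1$ and density $cf(c\theta)$.

Parts (i) and (ii) thus both reduce to comparing two maximizers of $\mathcal L_\infty$ with a common $g$.

**Step 3: finite approximation.** For $N\ge2$, choose a grid $1/N=\theta_1<\dots<\theta_I=N$ of mesh at most $1/N$. Make it fine enough that the continuous functions $U$ and $\tilde U$ vary by at most $1/N$ between neighbouring points. Use the cells $(0,\theta_2),[\theta_2,\theta_3),\dots,[\theta_I,\infty)$, and let $[\theta]$ be the grid point in the cell of $\theta$. Let $n_i$ be the mass of cell $i$, and let $V^N$ be the value of Problem 2 with constant weight $g$.

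The restriction of $(U,z)$ to the grid lies in $\mathcal C$. The functions $z([\theta])$ and $x([\theta])$ converge almost everywhere to $z$ and $x$. They are dominated by $z(\theta)+z(1)$ and $x(\theta)+x(1)$. Also $U([\theta])\ge\min\{U(\theta),U(N)\}-1/N$. Hence
$$\liminf V^N\ge\max\mathcal L_\infty.$$

Conversely, extend the finite optimum to all skills. Give each $\theta\ge\theta_1$ the bundle of $[\theta]$. Give lower skills zero earnings and consumption $\varphi(U_1^N)$. The resulting allocation $(U^N,z^N)$ is incentive compatible, and
$$\mathcal L_\infty(U^N,z^N)\ge V^N-z_1^N\int_0^{1/N}f.$$
The numbers $z_1^N\le\sum_in_iz_i^N$ are bounded. This follows from (5), the lower bound on $V^N$, and the inequality
$$gU+z-x\le\text{const}-z+gv^*(2\theta/g).$$
So $(U^N,z^N)$ is a maximizing sequence for $\mathcal L_\infty$.

The midpoint of $(U^N,z^N)$ and $(U,z)$ lies in $\mathcal C_\infty$. Therefore the nonnegative convexity gap
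$$\frac{x+x^N}2-\varphi\!\left(\frac{U+U^N}2+v\!\left(\frac{z+z^N}{2\theta}\right)\right)$$
has an integral tending to zero. Along a subsequence, it tends to zero almost everywhere. For fixed $\theta$, the gap is positive away from $(U(\theta),z(\theta))$ and nondecreasing along rays from that point. Thus $U^N\to U$ almost everywhere. The convergence is locally uniform, since $U^N$ is monotone and $U$ is continuous. Along a further subsequence, the same holds for $\tilde f$.

The ratios $w_i=\tilde n_i/n_i$ are averages of $\tilde f/f$ over consecutive cells. They are nondecreasing if $\tilde f/f$ is. They are U-shaped if $\tilde f/f$ is, because the average over the cell containing the trough cannot exceed both neighbouring averages. Any finite string of strict signs in $\tilde U-U$ appears in the finite solutions for large $N$. Theorem 1(ii), followed by the passage from utilities to taxes, proves (i) and (ii).

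**Step 4: the two families.** Rescaling skills only shifts log skill $y$. For two normal densities with $\tilde\sigma>\sigma$, the log likelihood ratio is a convex quadratic in $y$, whatever the means.

In the second family, the density of $y$ is proportional to $e^{-\alpha y}\Phi((y-y_0)/\sigma)$ for some $y_0$, where $\Phi$ is the standard normal distribution function. The function $h=\Phi'/\Phi$ is a decreasing, strictly convex bijection from $\mathbb R$ onto $(0,\infty)$ (Sampford 1953). So $-h'=\chi(h)$ for a strictly increasing function $\chi$. Moreover,
$$1/h(s)=\int_0^\infty e^{st-t^2/2}\,dt$$
is strictly convex. Hence $\chi(h)/h^2=(1/h)'$ is strictly decreasing as a function of $h$.

Put $M(y)=h((y-y_0)/\sigma)/\sigma$, and define $\tilde M$ likewise. The derivative of the log likelihood ratio is $G=\alpha-\tilde\alpha+\tilde M-M$. At any zero of $G$, we have $M\ge\tilde M$, and
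$$G'=\frac{\chi(\sigma M)}{\sigma^2}-\frac{\chi(\tilde\sigma\tilde M)}{\tilde\sigma^2}
\ \ge\ \frac{\chi(\sigma\tilde M)}{\sigma^2}-\frac{\chi(\tilde\sigma\tilde M)}{\tilde\sigma^2}\ \ge\ 0.$$
The first inequality is strict if $\tilde\alpha<\alpha$, and the second is strict if $\tilde\sigma>\sigma$. So $G$ has at most one zero, which it crosses from below. The likelihood ratio is U-shaped. □

### Proof of Proposition 1

Choose $0<m_1<\dots<m_I$ with $\sum n_im_i=\sum n_ig_i$, and define $\mu$ by (3). Then $\mu_i>0$ for $1\le i<I$. For large $L$, put
$$\theta_i=L^{i-1},\qquad z_i=\frac{n_i\theta_i^2}{n_im_i+(1-L^{-2})\mu_i}.$$
These incomes are strictly increasing and satisfy (4) with $\nu=0$. Set $u_1=0$ and $u_{i+1}=u_i+v_{i+1}(z_{i+1})-v_{i+1}(z_i)$.

Choose a $C^2$ function $\varphi$ on $\mathbb R$ with $\varphi''>0$, $\varphi(-\infty)=0$, $\varphi'(\infty)=\infty$, $\varphi'(u_i)=m_i$ and $\varphi''(u_i)=1/n_i$. Then $u=\varphi^{-1}$ satisfies A1. The bundles $(\varphi(u_i),z_i)$ satisfy the Kuhn-Tucker conditions, so they solve Problem 2. The solution stays separating nearby. By the implicit function theorem it is continuously differentiable in the parameters, with derivative given by (11).

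Every block is a singleton with $A=1$. As $L\to\infty$, each $v_i'(z_i)$ and each $D$ has a positive limit. For block $i$, the linear form $a$ in (7) tends to $\xi_{i+1}$, and $B\to0$ unless $i=1$. So $H$ tends to the matrix of the positive definite form
$$\sum_{i=2}^{I+1}\xi_i^2+\beta(\xi_2-\xi_1)^2,\qquad\beta>0.$$
In the limit, (11) gives $\xi_2=b_1+b_2$ and $\xi_i=b_i$ for $i\ge3$.

For (i), $b_1=0$ and $b_{i+1}=\mu_i(\delta_i-\delta_{i+1})$. The claim follows for large $L$.

For (ii), let $E$ be the revenue of the constructed allocation, so that $\eta=1$. With $d\lambda_k=1$, we have $b_j=n_j(\mathbf 1_{j=k}-g_j\,d\eta)$ for $j\le I$, and $b_{I+1}=0$. The first-order conditions imply that revenue changes by $-\sum_jn_jg_j\xi_j$. Setting this to zero gives
$$d\eta=\frac{n_k\,(H^{-1}\Gamma)_k}{\Gamma^{\top}H^{-1}\Gamma},\qquad\Gamma=(n_1g_1,\dots,n_Ig_I,0)^{\top},$$
which has a positive limit. For $2\le i\le k-2$, the limit of $d[u(x_i)]$ is therefore that of $b_{i+1}=-n_{i+1}g_{i+1}\,d\eta$, which is negative. Since $dz_i$ stays bounded,
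$$d\tau_i=-\frac{v_i'(z_i)}{n_i}\,d[u(x_i)]-\frac{m_i}{\theta_i^2}\,dz_i$$
is positive for large $L$. □
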